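\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{hypotheses}[equation]{Hypotheses}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\IX}{\int_{\XX}}
\newcommand{\IY}{\int_{\YY}}
\newcommand{\uu}{\mathsf{u}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Boulette}[1]{\par\medskip\noindent $\bullet$\ Proof of #1.}

\title{What Fortet's scheme converges to, and how fast}
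\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fortet solved the Schr\"odinger system with an iteration confined between a
ceiling $U$ and a floor $U/n$. This scheme is often identified with Sinkhorn's
algorithm. We show that it behaves instead like an optimal stopping recursion.
For a positive kernel, its couplings converge to the solution whenever there is
one, even if the iterates tend to zero. Its speed is governed by the extreme
values of the ratio between the solution and the ceiling. In dimension $d$, a
nondegenerate maximum gives a marginal error equivalent to an explicit multiple
of $n^{-1-2/d}$. A ratio that is bounded away from zero and has extreme value
index $\gamma\in(0,1)$ gives an error equivalent to $\gamma/n$. The exponent of
convergence is computed for all centered Gaussian data.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
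\tableofcontents

Let $(\XX,\mu)$ and $(\YY,\nu)$ be probability spaces and let
$p:\XX\times\YY\to(0,\infty)$ be measurable. The Schr\"odinger system asks for a
coupling of $\mu$ and $\nu$ whose density with respect to $p\,\mu\otimes\nu$ is a
function of $x$ times a function of $y$. For a positive function $u$ on $\XX$,
put
\begin{align*}
\Psi[u](y):=\IX \frac{p(x,y)}{u(x)}\,\mu(dx),\qquad
\Phi[u](x):=\IY \frac{p(x,y)}{\Psi[u](y)}\,\nu(dy).
\end{align*}
When $\Psi[u]$ is finite, the probability measure
\begin{align*}
\pi[u](dxdy):=\frac{p(x,y)}{u(x)\,\Psi[u](y)}\,\mu(dx)\nu(dy)
\end{align*}
has marginals $(\Phi[u]/u)\,\mu$ and $\nu$. The system therefore amounts to the
equation $\Phi[u]=u$. In 1940, Fortet \cite{Fort40} solved it by means of the
scheme
\begin{align}\label{eq-scheme}
u_1:=U,\qquad u_{n+1}:=\frac{U}{n+1}\vee\Phi[u_n]\wedge U,\quad n\ge1.
\end{align}
He took $U=\1$; general positive functions $U$ were introduced by L\'eonard
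\cite{Leo19}. We call $U$ the \emph{ceiling} and $U/n$ the \emph{floor}. The
sequence $(u_n)$ decreases to a limit $u_*$. The main task in \cite{Fort40}, and
in the modern accounts of Essid and Pavon \cite{EP19} and L\'eonard
\cite{Leo19}, is to find hypotheses that exclude $u_*=0$.

\subsection*{Motivation}

Removing the ceiling and the floor from \eqref{eq-scheme} gives Sinkhorn's
algorithm, and the two procedures commonly share one name, see for instance
\cite{CGP21}. Sinkhorn's algorithm converges geometrically when $p$ is bounded
above and below \cite{FL89,CGP16} and for Gaussian data \cite{ADM24}. Polynomial
upper bounds are known in more degenerate settings \cite{GN22,Wang26}. These
results do not apply to \eqref{eq-scheme}. As far as we know, no rate has been
established for Fortet's scheme, and the case $u_*=0$ has only been treated as a
failure to be avoided.

We ask what the scheme computes when $u_*=0$, and how fast it converges in either
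case. The answers come from optimal stopping. With a constant kernel and without
the floor, \eqref{eq-scheme} is the recursion of the Cayley--Moser problem
\cite{Mos56}, whose asymptotics were found by Kennedy and Kertz \cite{KK91}.
K\"uhne and R\"uschendorf \cite{KR03} treated the stopping of asymptotically
independent sequences by Poisson approximation. These are the closest earlier
results. Here the expectation is replaced by a nonlinear mapping, the floor acts
as an opponent, and the reward need not be integrable.

\section{Main results}

All functions are measurable, and relations between functions hold almost
everywhere. The following hypotheses are in force throughout.

\begin{hypotheses}\label{hyp-0}\
\begin{enumerate}[(a)]
\item The equation $\Phi[u]=u$ has a solution $\uu:\XX\to(0,\infty)$.
\item The ceiling $U:\XX\to(0,\infty)$ satisfies $\Psi[U]<\infty$.
\end{enumerate}
\end{hypotheses}

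For instance, if $p$ is positive, bounded and continuous on
$\RR^d\times\RR^d$, then (a) holds for all $\mu,\nu$ by
\cite[Corollary 2.6]{GNB22}, and (b) holds with $U=\1$.

Write $\pi:=\pi[\uu]$, $\pi_n:=\pi[u_n]$, and let $\mu_n$ be the first marginal
of $\pi_n$. The \emph{error} of the scheme is the total variation distance
\begin{align*}
e_n:=\|\mu_n-\mu\|=\frac12\IX\Big|\frac{\Phi[u_n]}{u_n}-1\Big|\,d\mu .
\end{align*}
We call
\begin{align*}
W:=\uu/U
\end{align*}
the \emph{reward} and set $w_*:=\esssup W\in(0,\infty]$. The \emph{value} $v_n$
is a central value of the function $\uu/u_n$. It is the unique positive number
such that
\begin{align}\label{eq-value}
\IX\tanh\Big(\log\frac{\uu}{v_nu_n}\Big)\,d\mu=0 .
\end{align}

\subsection*{First theorem}

This result needs no further hypothesis.

\begin{theorem}\label{thm-1}\
\begin{enumerate}[(a)]
\item The limit of the scheme is $u_*=\uu/w_*$. In particular, $u_*=0$ if and
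only if $W$ is essentially unbounded. In all cases,
\begin{align*}
v_n\uparrow w_*,\qquad v_nu_n\to\uu\ \textrm{ in $\mu$-probability},\qquad
e_n\downarrow0,\qquad\|\pi_n-\pi\|\to0 .
\end{align*}
\item If $W_1,W_2,\dots$ are independent with the law of $W$ under $\mu$, then
\begin{align}\label{eq-prophet}
\IX\frac{\uu}{u_n}\,d\mu\le\EE\max(W_1,\dots,W_n),\qquad n\ge1 .
\end{align}
If $\mu(W=w_*)=0$, the convergence is not geometric: $\limsup_ne_n^{1/n}=1$.
\item If $w_*<\infty$, then $\sum_{n\ge1}e_n\le\IX(U/u_*-1)\,d\mu$. If
$w_*=\infty$, then $\sum_{n\ge1}e_n=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec-limit}.
\end{proof}

\begin{remarks}\
\begin{enumerate}[(i)]
\item Every criterion for $u_*>0$ is thus a criterion for the boundedness of
$\uu/U$. No such criterion is needed for the scheme to find the solution.
\item The renormalization does not require knowing $\uu$. If $\tau_n$ is defined
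by $\IX\tanh\log(u_n/\tau_n)\,d\mu=0$, then (a) implies that $u_n/\tau_n$
converges in probability to a positive multiple of $\uu$.
\end{enumerate}
\end{remarks}

\subsection*{Second theorem}

Let $k:=p/(\uu\,\Psi[\uu])$ be the density of $\pi$ with respect to
$\mu\otimes\nu$. The two conditional expectations under $\pi$ are
\begin{align*}
Af(y):=\IX k(x,y)f(x)\,\mu(dx),\qquad Bg(x):=\IY k(x,y)g(y)\,\nu(dy).
\end{align*}
Exact rates are obtained under the condition
\begin{align}\label{eq-compact}
A:L^2(\mu)\to L^2(\nu)\ \textrm{ is compact.}
\end{align}
It holds when $k\in L^2(\mu\otimes\nu)$. This covers kernels bounded above and
below by positive constants, as well as Gaussian data.

The upper and lower tails of the reward enter through
\begin{align*}
G(t):=\IY\frac{A(W-t)_+}{t+A(W-t)_+}\,d\nu,\qquad
H(t):=\IX\Big(1-\frac Wt\Big)_+d\mu,\qquad t>0,
\end{align*}
where $A(W-t)_+$ means $A[(W-t)_+]$. Two rates compete: a rate $s_n$ due to the
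ceiling and a rate $\beta_n$ due to the floor. We write
\begin{align}\label{eq-rate}
e_n\approx s_n\vee\beta_n
\end{align}
to mean that the ratio $e_n/(s_n\vee\beta_n)$ is bounded, has lower limit at
least $1$, and \emph{tends to $1$ whenever $\beta_n/s_n$ tends to $0$ or to
$\infty$}. Recall that a positive function $F$ is regularly varying with index
$\varrho$, at $0$ or at $\infty$, if $F(\theta t)/F(t)\to\theta^\varrho$ for all
$\theta>0$.

We begin with the case $u_*>0$, in which $\uu$ can be normalized so that $w_*=1$.

\begin{theorem}\label{thm-2}
Assume \eqref{eq-compact} and $w_*=1$. Suppose that, for some $\alpha,L,C>0$,
\begin{align}\label{eq-weibull}
\mu(W>1-s)\sim Ls^\alpha\ \textrm{ as }s\downarrow0,\qquad
A\1_{\{W>1-s\}}\le Cs^\alpha\ \textrm{ for all }s>0,
\end{align}
and that $H$ either vanishes near $0$ or is regularly varying at $0$. Then
\eqref{eq-rate} holds with
\begin{align*}
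s_n=\Big(\frac{1+\alpha}{L}\Big)^{1/\alpha}(\alpha n)^{-1-1/\alpha},\qquad
\beta_n=H(1/n).
\end{align*}
Moreover, $\delta_n:=1-v_n$ satisfies $e_n\sim L\delta_n^{1+\alpha}/(1+\alpha)$,
and $(u_n/u_*-1)/\delta_n\to1$ in $\mu$-probability.
\end{theorem}

\begin{proof}
It is derived in Section \ref{sec-positive} from the scalar recursion of
Proposition \ref{prop-balance}.
\end{proof}

\begin{corollary}\label{cor-compact}
Let $\XX,\YY\subset\RR^d$ be compact and let $p$ and $U$ be positive and
continuous. Suppose that $W$, which is then continuous, attains its maximum $1$
at a single point $x_o$, interior to $\XX$. Suppose also that, near $x_o$, $\mu$
has a continuous positive density $m$ and $W$ is of class $C^2$, with
$\Sigma:=-\nabla^2W(x_o)$ positive definite. Then
\begin{align*}
\Big\|\frac{u_n}{u_*}-1\Big\|_{L^\infty(\mu)}\sim
\Big(\frac{d+2}{dLn}\Big)^{2/d},\qquad
e_n\sim\frac{2}{dn}\Big(\frac{d+2}{dLn}\Big)^{2/d},
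\end{align*}
where $L=2^{d/2}V_d\,m(x_o)/\sqrt{\det\Sigma}$ and $V_d$ is the volume of the
unit ball.
\end{corollary}

\begin{proof}
See the end of Section \ref{sec-positive}.
\end{proof}

In this setting, Fortet's scheme needs a number of steps of order
$\varepsilon^{-d/2}$ to come within $\varepsilon$ of its limit, whereas
Sinkhorn's algorithm needs $O(\log(1/\varepsilon))$.

\subsection*{Third theorem}

It concerns the case $u_*=0$.

\begin{theorem}\label{thm-3}
Assume \eqref{eq-compact} and $w_*=\infty$. Suppose that $G$ is regularly varying
at infinity with index $-1/\gamma$, where $0<\gamma<\infty$. Then
$e_n\sim G(v_n)$, and \eqref{eq-rate} holds with
\begin{align*}
s_n=\gamma/n,\qquad\beta_n=G(t_n),
\end{align*}
where $t_n$ is the unique solution of $G(t)=H(t/n)$.
\end{theorem}

\begin{proof}
It is derived in Section \ref{sec-zero} from Propositions \ref{prop-ceiling} and
\ref{prop-balance}.
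\end{proof}

\begin{corollary}\label{cor-frechet}
Assume \eqref{eq-compact}. Suppose that $W$ is bounded away from zero and that
$\mu(W>t)$ is regularly varying at infinity with index $-1/\gamma$, where
$0<\gamma<1$. Then
\begin{align*}
n\,e_n\to\gamma,\qquad n\,\mu(W>v_n)\to1-\gamma .
\end{align*}
\end{corollary}

\begin{proof}
See Section \ref{sec-zero}.
\end{proof}

\begin{remarks}\
\begin{enumerate}[(i)]
\item Under \eqref{eq-compact}, the error controls the whole coupling:
$e_n\le\|\pi_n-\pi\|=O(e_n\log(2/e_n))$. See Lemma \ref{lem-weak}.
\item In both corollaries, the constants depend on the kernel only through the
law of $W$. The limits of $n\mu(W>v_n)$, namely $1+2/d$ and $1-\gamma$, are those
obtained in \cite{KK91} for the stopping of independent variables.
\end{enumerate}
\end{remarks}

\subsection*{Outline of the rest of the article}

Section \ref{sec-gauss} treats Gaussian data and Section \ref{sec-informal}
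explains the mechanism. The basic identities are collected in Section
\ref{sec-prelim}, and Theorem \ref{thm-1} is proved in Section \ref{sec-limit}.
Section \ref{sec-scalar} reduces the scheme to a recursion for $v_n$. The last
two sections solve this recursion.

\section{A Gaussian example and some comments}\label{sec-gauss}

\subsection*{A Gaussian example}

As in \cite[Section 2]{Leo19}, let $a,b,c$ be positive definite $d\times d$
matrices, and take
\begin{align*}
\mu=\mathcal N(0,a^{-1}),\quad\nu=\mathcal N(0,b^{-1}),\quad
p(x,y)=\exp\big(-(y-x)\cdot c(y-x)/2\big),\quad U=\1 .
\end{align*}
The matrices need not commute. The mapping $Q\mapsto b+c(a+cQ^{-1}c)^{-1}c$ is
increasing and takes its values between $b$ and $b+ca^{-1}c$. Its iterates
starting from $b$ therefore converge to a fixed point $Q$. Put
\begin{align*}
P:=a+cQ^{-1}c,\qquad D:=P-a-c,\qquad D':=c\big((a+c)^{-1}-P^{-1}\big)c .
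\end{align*}
The centered Gaussian law with precision matrix
$\left(\begin{smallmatrix}P&-c\\-c&Q\end{smallmatrix}\right)$ has marginals $\mu$
and $\nu$ and is of the required product form. This gives
\begin{align}\label{eq-gaussW}
W(x)=\uu(x)=\exp(x\cdot Dx/2),\qquad AW(y)\propto\exp(y\cdot D'y/2).
\end{align}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $a^{-1}D$, and set
$\lambda_\pm:=\max(0,\pm\lambda_1,\dots,\pm\lambda_d)$. Let $\lambda'$ be the
largest eigenvalue of $b^{-1}D'$. If $D=0$, the ceiling is already a solution.
The next result covers all the other cases.

\begin{corollary}\label{cor-gauss}\
\begin{enumerate}[(a)]
\item Suppose that $D\le0$ has rank $r\ge1$, and let $j$ be the multiplicity of
the eigenvalue $-\lambda_-$. Then $u_*=\uu$ and
\begin{align*}
e_n\asymp n^{-1-2/r}+n^{-1/\lambda_-}(\log n)^{j/2-1}.
\end{align*}
\item Suppose that $\lambda_+>0$. Set $\gamma:=\lambda_+$ if $\lambda_+\le1$, and
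$\gamma:=\lambda'$ otherwise. Then $u_*=0$ and
\begin{align*}
e_n\sim\frac\gamma n\ \textrm{ if }\gamma+\lambda_-<1,\qquad
e_n=n^{-1/(\gamma+\lambda_-)+o(1)}\ \textrm{ if }\gamma+\lambda_-\ge1 .
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
See the end of Section \ref{sec-zero}.
\end{proof}

\subsection*{Three test cases}

\begin{enumerate}[(i)]
\item Let $a=b=c=I$. Then $D=-\frac{3-\sqrt5}{2}I$. For $d\ge2$ the ceiling
dictates the rate $n^{-1-2/d}$. For $d=1$ the floor dictates it, and
$e_n\asymp n^{-(3+\sqrt5)/2}/\sqrt{\log n}$.
\item Let $a=8I$, $b=I$, $c=4I$. Then $Q=2I$ and $a^{-1}D=I/2$. The iterates tend
to zero, and $e_n\sim1/(2n)$ in every dimension.
\item Let $a=\mathrm{diag}(8,1)$, $b=\mathrm{diag}(1,8)$, $c=4I$. Then
$Q=\mathrm{diag}(2,16)$, $\lambda_+=1/2$ and $\lambda_-=3$. The iterates tend to
zero, and by symmetry they still do after exchanging $\mu$ and $\nu$. The
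couplings nevertheless converge, with $\|\pi_n-\pi\|=n^{-2/7+o(1)}$.
\end{enumerate}

\subsection*{Comments}

It is observed in \cite[Section 2]{Leo19} that Fortet's integral criterion misses
some Gaussian data. Example (iii) shows that no criterion for the positivity of
$u_*$ with $U=\1$ can cover them all. Accordingly,
\cite[Proposition 6.1]{Leo19} has to be read as a statement about the twisted
kernel used in its proof; that twisting amounts to a change of ceiling.

The floor is a minor device in the existence proof, but examples (i) and (iii)
show that it can determine the speed.

We do not give exact rates when $A$ is not compact, or for tails outside the
regularly varying classes above. When $s_n$ and $\beta_n$ are comparable, we
obtain the order of $e_n$ but not the constant.

\section{Informal presentation of the proof}\label{sec-informal}

\subsection*{A stopping game}

Take $p\equiv1$ and $\uu=\1$. Then $\Phi[u]$ is the constant $1/\IX u^{-1}d\mu$,
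and the numbers $\bar v_n:=\IX u_n^{-1}d\mu$ satisfy
\begin{align*}
\bar v_{n+1}=\EE\big[W\vee\bar v_n\wedge(n+1)W\big].
\end{align*}
Without the last truncation, this is the dynamic programming equation of a player
who sees independent offers $W$ one at a time and may accept only one of them.
With the truncation it describes a Dynkin game \cite{Dyn69}: when $n$ offers
remain, an opponent may end the game by paying $n$ times the current offer. The
value approaches $w_*$ slowly, because good offers are rare.

\subsection*{A balance of mass}

For a general kernel, we expect $\uu/u_n$ to be close to $W\vee v_n\wedge nW$.
The measure $\mu_n$ exceeds $\mu$ only where $u_n$ touches the ceiling, and this
excess is about $G(v_n)$. It equals the total deficit, which has two parts. A
part $H(v_n/n)$ sits where the floor prevents $u_n$ from decreasing freely. The
rest makes the iterate decrease. This suggests
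\begin{align*}
e_n\simeq G(v_n)\simeq\log\frac{v_{n+1}}{v_n}+H(v_n/n).
\end{align*}
The difficulty is that these terms may come from sets of measure about $e_n$, on
which convergence in probability says nothing. An energy estimate shows that
$\uu/u_n$ is close to $v_n$ outside a set of measure $O(e_n)$. Compactness then
improves $O(e_n)$ to $o(e_n)$ after one conditional expectation.

\section{Preliminary results}\label{sec-prelim}

\subsection*{Reduction of the problem}

We twist the kernel as in \cite[Section 6]{Leo19}, using the solution itself. By
Tonelli's theorem, $1=\IX\Phi[\uu]/\uu\,d\mu=\nu(\Psi[\uu]<\infty)$. Hence $k$ is
positive, $A\1=\1$, $B\1=\1$, and $B$ is the adjoint of $A$. Set
\begin{align*}
f_n:=\uu/u_n,\qquad g_n:=Af_n,\qquad h_n:=1/B(1/g_n).
\end{align*}
Then $\Psi[u_n]=\Psi[\uu]\,g_n$ and $\Phi[u_n]=\uu/h_n$, so that
\eqref{eq-scheme} becomes
\begin{align}\label{eq-f}
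f_1=W,\qquad f_{n+1}=W\vee h_n\wedge(n+1)W .
\end{align}
Since $g_n\le nAW<\infty$ by Hypothesis \ref{hyp-0}-(b), we have
\begin{align*}
\pi_n=\frac{f_n(x)}{g_n(y)}\,\pi,\qquad
\mu_n=r_n\,\mu\quad\textrm{with }r_n:=f_n/h_n .
\end{align*}
In particular $\IX r_n\,d\mu=1$, and $f_n,g_n,h_n$ are positive and finite. We
shall also use
\begin{align*}
q_n:=\frac{f_{n+1}}{f_n},\qquad
F_n:=\Big(1-\frac{(n+1)W}{h_n}\Big)_+=\Big(1-\frac{f_{n+1}}{h_n}\Big)_+ .
\end{align*}

\begin{lemma}\label{lem-basic}
The sequences $(f_n),(g_n),(h_n),(v_n)$ are nondecreasing and bounded by $w_*$,
and $1\le q_n\le2$. The sequence $(e_n)$ is nonincreasing, and
\begin{gather}
e_n=\IX(W/h_n-1)_+\,d\mu,\label{eq-excess}\\
e_n=\IX(1-r_n)_+\,d\mu=\IX\Big(1-\frac1{q_n}+\frac{F_n}{q_n}\Big)\,d\mu .
\label{eq-deficit}
\end{gather}
For every measurable $S\subset\XX$,
\begin{align}\label{eq-sandwich}
\int_{S\times\YY}\Big(\frac{W(x)}{g_n(y)}-1\Big)\,d\pi\le e_n\le
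\int\Big(\frac{W(x)}{g_n(y)}-1\Big)_+d\pi .
\end{align}
\end{lemma}

\begin{proof}
The mapping $f\mapsto1/B(1/Af)$ is nondecreasing, positively homogeneous, and
fixes the constants. Starting from $f_1\le f_2\le2f_1$ and $f_1\le w_*$, induction
in \eqref{eq-f} gives $f_n\le f_{n+1}\le2f_n$ and $f_n\le w_*$. The claims on
$g_n,h_n,v_n$ follow.

We have $W\le f_n\le f_{n+1}\le W\vee h_n$. Where $h_n<W$, this gives
$f_n=f_{n+1}=W$, $r_n>1$ and $F_n=0$. Where $h_n\ge W$, it gives $r_n\le1$ and
$r_n=(1-F_n)/q_n$. Since $e_n=\IX(r_n-1)_+d\mu=\IX(1-r_n)_+d\mu$, we obtain
\eqref{eq-excess} and \eqref{eq-deficit}. The monotonicity of $(e_n)$ is read on
\eqref{eq-excess}. So is \eqref{eq-sandwich}, because $W/h_n-1$ is the
conditional expectation of $W/g_n-1$ given $x$ under $\pi$.
\end{proof}

\subsection*{An energy estimate}

Put $\xi_n:=\log(f_n/v_n)$ and $\eta_n:=\log(g_n/v_n)$. By \eqref{eq-value},
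$\IX\tanh\xi_n\,d\mu=0$.

\begin{lemma}\label{lem-energy}
If $0<t\le1$ and $\tau:\RR\to[-t,t]$ is nondecreasing and $1$-Lipschitz, then
\begin{align*}
\int\big[\tau(\xi_n(x))-\tau(\eta_n(y))\big]^2\,d\pi\le6\,t\,e_n .
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta:=\tau(\xi_n)-\tau(\eta_n)$ and $s:=\xi_n-\eta_n$. Then $\Delta s\ge0$
and $|\Delta|\le|s|\wedge2\le3|\exp(s)-1|$. As $d\pi_n/d\pi=\exp(s)$ and both
couplings have second marginal $\nu$,
\begin{align*}
\int\Delta^2\,d\pi\le3\int\Delta\,d(\pi_n-\pi)
=3\IX\tau(\xi_n)\,d(\mu_n-\mu)\le6te_n .
\end{align*}
\end{proof}

\section{The limit of Fortet's scheme}\label{sec-limit}

\subsection*{The error tends to zero}

We use Fortet's dichotomy, see \cite[Section 5]{Leo19}. Both of its alternatives
turn out to be favorable.

\begin{lemma}\label{lem-zero}
The sequence $(e_n)$ tends to $0$.
\end{lemma}

\begin{proof}
Let $f_\infty,g_\infty,h_\infty$ be the increasing limits. As $B(1/g_1)<\infty$,
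dominated convergence gives $1/h_\infty=B(1/g_\infty)$. Since $k>0$, either
$h_\infty=\infty$ almost everywhere or $h_\infty<\infty$ almost everywhere. In the
first case we pass to the limit in \eqref{eq-excess}, whose integrand is
dominated by $r_1$. In the second case $f_\infty=W\vee h_\infty\ge h_\infty$, so
that $(1-r_n)_+\to0$, and we pass to the limit in \eqref{eq-deficit}.
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{thm-1}}\

\Boulette{(a)}
By Lemmas \ref{lem-energy} and \ref{lem-zero}, the bounded functions
$\tanh\xi_n(x)-\tanh\eta_n(y)$ tend to $0$ in $L^2(\pi)$. Since
$\mu\otimes\nu\ll\pi$, they also tend to $0$ in $L^2(\mu\otimes\nu)$. In that
space the two terms are orthogonal, because $\tanh\xi_n$ is centered. Hence
$f_n/v_n\to1$ and $g_n/v_n\to1$ in probability. This gives $v_nu_n\to\uu$ and, by
Scheff\'e's lemma, $\|\pi_n-\pi\|\to0$. As $W\le f_n$, it also gives
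$W\le\lim_nv_n$, whence $v_n\uparrow w_*$. The monotone sequence $(f_n)$ then
tends to $w_*$ almost everywhere, which means that $u_*=\uu/w_*$.

\Boulette{(b)}
The Markov operator $R:=BA$ is self-adjoint and positive semidefinite on
$L^2(\mu)$. By Jensen's inequality $h_n\le Rf_n$, so $f_{n+1}\le W\vee Rf_n$. For
$t>0$, put $S_t:=\{W\le t\}$ and $R_tf:=\1_{S_t}R(\1_{S_t}f)$. Define
\begin{align*}
M_n:=\int_0^\infty\big(1-R_t^{n-1}\1_{S_t}\big)\,dt .
\end{align*}
This is the expected maximum of $W$ over $n$ successive states of the chain $R$.
We have $M_1=W$ and
$1-R_t^n\1_{S_t}\ge\1_{\{W>t\}}\vee R(1-R_t^{n-1}\1_{S_t})$. Hence
$M_{n+1}\ge W\vee RM_n$, and $f_n\le M_n$ by induction. If $\mu(S_t)>0$, Jensen's
inequality for the spectral measure of $R_t$ gives
\begin{align*}
\IX R_t^{n-1}\1_{S_t}\,d\mu
\ge\mu(S_t)\Big(\frac{\|A\1_{S_t}\|_2^2}{\mu(S_t)}\Big)^{n-1}\ge\mu(S_t)^n .
\end{align*}
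Thus $\IX f_n\,d\mu\le\int_0^\infty(1-\mu(S_t)^n)\,dt$, which is
\eqref{eq-prophet}.

Next, $1-f_n/f_N\le\sum_{n\le i<N}(1-1/q_i)$ for $N>n$. With \eqref{eq-deficit}
and (a), this yields
\begin{align}\label{eq-tailsum}
\sum_{i\ge n}e_i\ge\IX(1-f_n/w_*)\,d\mu .
\end{align}
If $w_*=\infty$, the right-hand side is $1$ for all $n$, so $\sum_ne_n=\infty$
and $\limsup_ne_n^{1/n}=1$. If $w_*<\infty$, then by \eqref{eq-prophet} it is at
least $s\,\mu(W\le(1-s)w_*)^n$ for every $s\in(0,1)$. Therefore
$\limsup_ne_n^{1/n}\ge\mu(W<w_*)$.

\Boulette{(c)}
The case $w_*=\infty$ has just been treated. Otherwise normalize $w_*=1$. Then
$h_n\le1$ and $F_n\le(1-(n+1)W)_+$. The last integrand in \eqref{eq-deficit} is
at most $\log q_n+F_n$, and
\begin{align*}
\sum_{n\ge1}(\log q_n+F_n)\le\log\frac1W+\int_1^\infty(1-tW)_+\,dt
=\log\frac1W+\frac{(1-W)^2}{2W}\le\frac1W-1 .
\end{align*}
The last inequality is $\log z\le(z-1/z)/2$ with $z=1/W=U/u_*\ge1$.
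\hfill$\Box$

\section{Reduction to a scalar recursion}\label{sec-scalar}

From now on we assume \eqref{eq-compact}, and that $e_n>0$ for all $n$. By
Theorem \ref{thm-1}-(b), the latter holds in the settings of Theorems
\ref{thm-2} and \ref{thm-3}. The letter $C$ denotes constants that do not depend
on $n$. We write
\begin{align*}
\ell_n:=e_n\log(2/e_n),\qquad\bar\xi_n:=|\xi_n|\wedge1,\qquad
\bar\eta_n:=|\eta_n|\wedge1 .
\end{align*}

\subsection*{A weak-type estimate}

Testing an equation against truncations of its solution is the classical way to
obtain weak-type bounds for elliptic equations with integrable data, see
\cite{BBG95}. We borrow this device.

\begin{lemma}\label{lem-weak}
There are numbers $m_n=O(\ell_n)$ and a constant $C$ such that
\begin{align}\label{eq-weak}
\mu(|\xi_n-m_n|\ge t)+\nu(|\eta_n-m_n|\ge t)\le Ce_n/t,\qquad0<t\le1 .
\end{align}
Moreover,
\begin{gather}
\|\bar\xi_n\|_1+\|\bar\eta_n\|_1=O(\ell_n),\qquad
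\|\bar\xi_n\|_2^2+\|\bar\eta_n\|_2^2=O(e_n),\label{eq-norms}\\
\|A\bar\xi_n\|_2^2+\|B\bar\eta_n\|_2^2=o(e_n),\label{eq-gain}
\end{gather}
and $e_n\le\|\pi_n-\pi\|=O(\ell_n)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the norm of $A$ on centered functions. Suppose that $\lambda=1$.
By compactness, some centered $\phi\ne0$ satisfies $\|A\phi\|_2=\|\phi\|_2$. Then
$\phi(x)=A\phi(y)$ almost everywhere for $\pi$, hence for $\mu\otimes\nu$. This
makes $\phi$ constant, a contradiction. So $\lambda<1$, and expanding the squares
gives, for $\phi\in L^2(\mu)$ and $\psi\in L^2(\nu)$,
\begin{align*}
\int[\phi(x)-\psi(y)]^2\,d\pi\ge
(1-\lambda)\big(\mathrm{Var}_\mu\phi+\mathrm{Var}_\nu\psi\big)
+\Big(\IX\phi\,d\mu-\IY\psi\,d\nu\Big)^2 .
\end{align*}
Let $m_n$ be a median of $\xi_n$ and $\tau(s):=(-t)\vee(s-m_n)\wedge t$. Take
$\phi=\tau(\xi_n)$ and $\psi=\tau(\eta_n)$. As $0$ is a median of $\phi$, we have
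$(\IX\phi\,d\mu)^2\le\mathrm{Var}_\mu\phi$. Lemma \ref{lem-energy} therefore
gives $\|\phi\|_2^2+\|\psi\|_2^2\le Cte_n$, and \eqref{eq-weak} follows by
Markov's inequality.

Integrating \eqref{eq-weak} in $t$ gives \eqref{eq-norms} with $\xi_n-m_n$ and
$\eta_n-m_n$ in place of $\xi_n$ and $\eta_n$. Since $\tanh\xi_n$ is centered,
$|\tanh m_n|\le2\IX|\xi_n-m_n|\wedge1\,d\mu=O(\ell_n)$. Hence $m_n=O(\ell_n)$,
and \eqref{eq-norms} follows because $\ell_n^2=o(e_n)$.

By \eqref{eq-norms}, the sequences $\bar\xi_n/\sqrt{e_n}$ and
$\bar\eta_n/\sqrt{e_n}$ are bounded in $L^2$ and tend to $0$ in $L^1$. So they
tend weakly to $0$ in $L^2$, and the compactness of $A$ and $B$ gives
\eqref{eq-gain}. Finally,
$e_n\le\|\pi_n-\pi\|=\int(1-\exp(\xi_n-\eta_n))_+\,d\pi
\le\|\bar\xi_n\|_1+\|\bar\eta_n\|_1$.
\end{proof}

\subsection*{Negligible sets}

Fix $\theta>1$; the $o(\cdot)$ terms below may depend on it. Define
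\begin{align*}
N_n:=\{\theta g_n<A(W\vee v_n)\}\subset\YY,\qquad
E_n:=\{h_n>\theta v_n\}\subset\XX,\qquad\rho_n:=f_n\,B(\1_{N_n}/g_n).
\end{align*}

\begin{lemma}\label{lem-negligible}
The quantities $\nu(N_n)$, $\mu(E_n)$ and $\IX\rho_n\,d\mu$ are $o(e_n)$, and
\begin{align}\label{eq-r}
r_n\le\theta f_n/v_n+\rho_n .
\end{align}
\end{lemma}

\begin{proof}
Since $f_n\ge W$, we have $W\vee v_n-f_n\le(v_n-f_n)_+\le v_n\bar\xi_n$. On $N_n$
it follows that $v_nA\bar\xi_n\ge A(W\vee v_n)-g_n\ge(1-1/\theta)v_n$. On $E_n$
we have $B\bar\eta_n\ge B(1-v_n/g_n)=1-v_n/h_n\ge1-1/\theta$. By \eqref{eq-gain}
and Markov's inequality, both sets have measure $o(e_n)$. Next,
$\IX\rho_n\,d\mu=\int_{N_n}Af_n/g_n\,d\nu=\nu(N_n)$. Finally \eqref{eq-r} holds
because $r_n=f_nB(1/g_n)$ and $g_n\ge v_n/\theta$ outside $N_n$.
\end{proof}

\subsection*{The excess of mass}

\begin{proposition}\label{prop-ceiling}
For every $\theta>1$,
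\begin{align*}
G(\theta v_n)-o(e_n)\le e_n\le\theta\,G(v_n/\theta)+o(e_n).
\end{align*}
\end{proposition}

\begin{proof}
Note that $t+A(W-t)_+=A(W\vee t)$. In the upper bound of \eqref{eq-sandwich}, the
set $\XX\times N_n$ contributes at most $\int_{N_n}AW/g_n\,d\nu\le\nu(N_n)$.
Outside $N_n$ we have $g_n\ge A(W\vee v_n)/\theta\ge v_n/\theta$, so
\begin{align*}
\Big(\frac W{g_n}-1\Big)_+\le\theta\,\frac{(W-v_n/\theta)_+}{A(W\vee(v_n/\theta))}.
\end{align*}
Integrating with respect to $\pi$ gives the upper bound.

For the lower bound, put $t:=\theta v_n$, $\hat g:=A(W\vee t)$ and
$E':=\{f_n>W\vee t\}$. On $E'$ we have $f_n>W$, hence $h_n\ge f_n>t$. Thus
$E'\subset E_n$ and $r_n\le1$ on $E'$. Since $g_n\le\hat g+A(f_n\1_{E'})$,
\begin{align*}
\IY(1-\hat g/g_n)_+\,d\nu\le\IY\frac{A(f_n\1_{E'})}{g_n}\,d\nu
=\mu_n(E')\le\mu(E_n).
\end{align*}
Now apply \eqref{eq-sandwich} with $S=\{W>t\}$, and use $A(W-t)_+\le\hat g$:
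\begin{align*}
e_n\ge\IY\frac{A(W-t)_+}{\hat g}\,\frac{\hat g}{g_n}\,d\nu
+\int_S\Big(\frac t{h_n}-1\Big)\,d\mu\ge G(t)-2\mu(E_n).
\end{align*}
\end{proof}

\subsection*{The deficit of mass}

Let $\kappa_n:=\log(v_{n+1}/v_n)\ge0$.

\begin{proposition}\label{prop-balance}
We have $\kappa_n=O(e_n)$ and, for every $\theta>1$,
\begin{align*}
H\Big(\frac{v_n}{\theta n}\Big)-o(e_{n-1})\le e_n-\kappa_n\le
H\Big(\frac{\theta v_n}{n}\Big)+o(e_{n-1}).
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq-deficit} and $1\le q_n\le2$, the integrals of $q_n-1$, $\log q_n$
and $F_n$ are at most $2e_n$.

\smallskip\noindent\emph{Step 1: a formula for $\kappa_n$.}
We have $\xi_{n+1}-\xi_n=\log q_n-\kappa_n$ and $\tanh'=1-\tanh^2$. Therefore
\begin{align}\label{eq-kappa}
0=\IX(\tanh\xi_{n+1}-\tanh\xi_n)\,d\mu=\IX(1-\phi_n)(\log q_n-\kappa_n)\,d\mu,
\end{align}
where $\phi_n\in[0,1]$ is the average of $\tanh^2$ between $\xi_n$ and
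$\xi_{n+1}$. As $\phi_n\le\bar\xi_n^2+\bar\xi_{n+1}^2$, \eqref{eq-norms} gives
$\IX\phi_n\,d\mu=O(e_n)$. Hence $\kappa_n=O(e_n)$, and $v_{n+1}/v_n\to1$.

\smallskip\noindent\emph{Step 2: large jumps are negligible.}
Let $Z_n:=\{f_n<nW\wedge(v_{n-1}/\theta^2)\}$. On $Z_n$, \eqref{eq-f} gives
$f_n\ge h_{n-1}$, that is, $r_{n-1}\ge f_{n-1}/f_n$. With \eqref{eq-r}, we get on
$Z_n$
\begin{align*}
\rho_{n-1}\ge\frac{f_{n-1}}{f_n}-\frac{\theta f_{n-1}}{v_{n-1}}
\ge\Big(1-\frac1\theta\Big)\frac{f_{n-1}}{f_n}\ge\frac12\Big(1-\frac1\theta\Big).
\end{align*}
So $\mu(Z_n)=o(e_{n-1})$. Outside $Z_n\cup E_n$,
\begin{align*}
f_n\ge W\vee(v_{n-1}/\theta^2)\wedge nW,\qquad
f_{n+1}\le W\vee(\theta v_n)\wedge(n+1)W,
\end{align*}
and therefore $q_n\le\max(\theta^3v_n/v_{n-1},1+1/n)\le\theta^4$ for large $n$.
Thus $\mu(q_n>\theta^4)=o(e_{n-1})$. If $0\le\psi_n\le1$, the integral of
$(q_n-1)\psi_n$ is at most $(\theta^4-1)\IX\psi_n\,d\mu+\mu(q_n>\theta^4)$. As
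$\theta>1$ is arbitrary,
\begin{align}\label{eq-small}
0\le\psi_n\le1,\quad\IX\psi_n\,d\mu=O(e_n)
\quad\Longrightarrow\quad\IX(q_n-1)\psi_n\,d\mu=o(e_{n-1}).
\end{align}

\smallskip\noindent\emph{Step 3: the balance.}
By \eqref{eq-kappa} and \eqref{eq-small} with $\psi_n=\phi_n$, we have
$\kappa_n=\IX\log q_n\,d\mu+o(e_{n-1})$. Also,
\begin{align*}
0\le\log q_n+F_n-\Big(1-\frac1{q_n}+\frac{F_n}{q_n}\Big)\le(q_n-1)^2+(q_n-1)F_n .
\end{align*}
Apply \eqref{eq-small} with $\psi_n=q_n-1$ and with $\psi_n=F_n$. Then
\eqref{eq-deficit} gives
\begin{align*}
e_n-\kappa_n=\IX F_n\,d\mu+o(e_{n-1}).
\end{align*}

\smallskip\noindent\emph{Step 4: the floor.}
Outside $E_n$ we have $h_n\le\theta v_n$, so
$\IX F_n\,d\mu\le H(\theta v_n/n)+\mu(E_n)$. Conversely, \eqref{eq-r} gives
\begin{align*}
f_{n+1}/h_n=q_nr_n\le\theta f_{n+1}/v_n+2\rho_n\le\theta(n+1)W/v_n+2\rho_n .
\end{align*}
Hence $\IX F_n\,d\mu\ge H(v_n/(\theta^2n))-o(e_n)$ as soon as $n+1\le\theta n$.
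Since $\theta>1$ is arbitrary, the proof is complete.
\end{proof}

\subsection*{Solving the recursion}

One elementary lemma serves for both rate theorems.

\begin{lemma}\label{lem-sequence}
Let $\omega>0$, $\varrho\ge0$ and $s_n>0$. Let $(\beta_n)$ be nonnegative and
nonincreasing, with
\begin{align*}
\beta_n\le(1+o(1))e_n,\qquad
\beta_{\lceil\sigma n\rceil}\le(\sigma^{-\varrho}+o(1))\beta_n
\ \textrm{ for each }\sigma\in(0,1).
\end{align*}
Suppose that some sequence $z_n\sim n(s_n/e_n)^\omega$ satisfies
\begin{align}\label{eq-z}
1-\beta_n/e_n-o(1)\le z_{n+1}-z_n\le1+o(1).
\end{align}
Then $e_n\approx s_n\vee\beta_n$.
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq-z} gives $z_n\le(1+o(1))n$. Hence
$s_n\vee\beta_n\le(1+o(1))e_n$. Now sum the lower bound over
$\lceil\sigma n\rceil\le i<n$. In this range
$\beta_i/e_i\le\beta_{\lceil\sigma n\rceil}/e_n$, and
$z_{\lceil\sigma n\rceil}\ge0$ for large $n$. Dividing by $(1-\sigma)n$, we get
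\begin{align*}
\frac1{1-\sigma}\Big(\frac{s_n}{e_n}\Big)^\omega
+\sigma^{-\varrho}\,\frac{\beta_n}{e_n}\ge1-o(1).
\end{align*}
The choice $\sigma=1/2$ shows that $e_n=O(s_n\vee\beta_n)$. If $\beta_n/s_n\to0$,
the second term tends to $0$, and letting $\sigma\downarrow0$ gives
$e_n\sim s_n$. If $\beta_n/s_n\to\infty$, the first term tends to $0$, and letting
$\sigma\uparrow1$ gives $e_n\sim\beta_n$.
\end{proof}

\section{A positive limit}\label{sec-positive}

Here $w_*=1$, so that $f_n,g_n\le1$ and $\delta_n=1-v_n\downarrow0$. Moreover
$\delta_n>0$, since otherwise $f_n=\1$ and $e_n=0$. Proposition
\ref{prop-ceiling} is too coarse at the scale $\delta_n$, and we replace it with
the following estimate.

\begin{lemma}\label{lem-top}
Under \eqref{eq-weibull}, $e_n\sim J_n:=L\delta_n^{1+\alpha}/(1+\alpha)$.
\end{lemma}

\begin{proof}
By \eqref{eq-weibull},
$\IX(W/v_n-1)_+\,d\mu=v_n^{-1}\int_0^{\delta_n}\mu(W>1-s)\,ds\sim J_n$. Since
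$\ell_n^{1+\alpha}=o(e_n)$, Young's inequality gives
\begin{align}\label{eq-young}
\delta_n^\alpha\ell_n=o(J_n+e_n).
\end{align}
By convexity, $1/g_n\ge1/v_n-(g_n-v_n)_+/v_n^2$, and $(g_n-v_n)_+\le\bar\eta_n$.
Take $S=\{W>v_n\}$ in \eqref{eq-sandwich}. As $A\1_S\le C\delta_n^\alpha$, we
obtain with \eqref{eq-norms}
\begin{align*}
e_n\ge(1+o(1))J_n-C\delta_n^\alpha\ell_n .
\end{align*}

For the converse, fix $\theta$ with $0<2\log\theta\le1$. The constants $C$ below
do not depend on $\theta$. Let $\zeta_n:=(v_n-g_n)_+$. Outside $N_n$ we have
$g_n\ge v_n/\theta$. There, $\zeta_n\le\bar\eta_n\wedge\log\theta$ and
\begin{align*}
(W/g_n-1)_+\le(W/v_n-1)_++C\zeta_n\1_{\{W>1-\delta_n-\zeta_n\}} .
\end{align*}
As before, $\XX\times N_n$ contributes $o(e_n)$ to the upper bound in
\eqref{eq-sandwich}. Integrating first in $x$ and using \eqref{eq-weibull}, we
find
\begin{align*}
e_n\le(1+o(1))J_n+C\delta_n^\alpha\ell_n
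+C\IY(|\eta_n|\wedge\log\theta)^{1+\alpha}\,d\nu+o(e_n).
\end{align*}
By \eqref{eq-weak}, the last integral is at most
\begin{align*}
C|m_n|^{1+\alpha}+C\int_0^{\log\theta}t^\alpha\,\frac{e_n}t\,dt
\le o(e_n)+C(\log\theta)^\alpha e_n .
\end{align*}
We conclude with \eqref{eq-young}, letting $\theta\downarrow1$.
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{thm-2}}

We have $\delta_n-\delta_{n+1}=(1+o(1))\kappa_n=O(e_n)$, which is $o(\delta_n)$ by
Lemma \ref{lem-top}. Thus $\delta_{n+1}\sim\delta_n$ and $e_{n+1}\sim e_n$.

Let $\varrho\ge0$ be the index of $H$ at $0$, with $\varrho=0$ if $H$ vanishes
near $0$. As $v_n\to1$, we have
$H(\theta^{\pm1}v_n/n)=(\theta^{\pm\varrho}+o(1))\beta_n$. Let
$\theta\downarrow1$ in Proposition \ref{prop-balance}. Since $\kappa_n\ge0$, this
gives first $\beta_n\le(1+o(1))e_n$, and then $\kappa_n=e_n-\beta_n+o(e_n)$.

Put $z_n:=(1+\alpha)\delta_n^{-\alpha}/(\alpha L)$ and $\omega:=\alpha/(1+\alpha)$.
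By the mean value theorem and Lemma \ref{lem-top},
\begin{gather*}
z_{n+1}-z_n=(1+o(1))\frac{\kappa_n}{e_n}=1-\frac{\beta_n}{e_n}+o(1),\\
z_n\sim\frac1\alpha\Big(\frac{1+\alpha}L\Big)^{1/(1+\alpha)}e_n^{-\omega}
=n\Big(\frac{s_n}{e_n}\Big)^\omega .
\end{gather*}
Lemma \ref{lem-sequence} gives \eqref{eq-rate}. The last assertion follows from
$u_n/u_*=\exp(-\xi_n)/(1-\delta_n)$ and $\|\bar\xi_n\|_1=O(\ell_n)=o(\delta_n)$.
\hfill$\Box$

\subsection*{Proof of Corollary \ref{cor-compact}}

The kernel is bounded above and below. Since $\Psi[\uu]$ and $\Phi[\uu]$ are
finite, so are the measures $\uu^{-1}\mu$ and $\Psi[\uu]^{-1}\nu$. Hence
$\Psi[\uu]$ and $\uu=\Phi[\uu]$ are continuous and positive. It follows that $k$
is bounded and that $H$ vanishes near $0$. Taylor's formula at $x_o$ gives
$\mu(W>1-s)\sim Ls^{d/2}$. So Theorem \ref{thm-2} applies with $\alpha=d/2$ and
$\beta_n=0$ for large $n$. It gives the stated equivalent of $e_n$, as well as
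$\delta_n\sim((d+2)/(dLn))^{2/d}$ and
$\liminf_n\|u_n/u_*-1\|_\infty/\delta_n\ge1$.

The functions $\eta_n$ are uniformly bounded, so
$|v_n/h_n-1|\le C\|\bar\eta_n\|_1=o(\delta_n)$ uniformly on $\XX$. For large $n$
we have $(n+1)W\ge1\ge h_n$, hence $f_{n+1}\ge h_n$. Therefore
$0\le u_{n+1}/u_*-1\le1/h_n-1=(1+o(1))\delta_{n+1}$ uniformly.
\hfill$\Box$

\section{A vanishing limit}\label{sec-zero}

\subsection*{Proof of Theorem \ref{thm-3}}

Since $w_*=\infty$ and $k>0$, the function $G$ is continuous and decreases
strictly from $1$ to $0$. The function $H$ is continuous and nondecreasing from
$0$ to $1$. Hence $t_n$ is well defined, $t_n\uparrow\infty$, and $t_n/n$ is
nonincreasing. In particular $(\beta_n)$ is nonincreasing, and
\begin{align*}
\beta_{\lceil\sigma n\rceil}\le G(\sigma t_n)\sim\sigma^{-1/\gamma}\beta_n,
\qquad0<\sigma<1 .
\end{align*}
As $v_n\to\infty$, letting $\theta\downarrow1$ in Proposition \ref{prop-ceiling}
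gives $e_n\sim G(v_n)$. Since $v_{n+1}/v_n\to1$, we also have $e_{n-1}\sim e_n$.
Proposition \ref{prop-balance} then gives $0\le\kappa_n\le(1+o(1))e_n$. We claim
that
\begin{align}\label{eq-claims}
\beta_n\le(1+o(1))e_n,\qquad e_n-\kappa_n\le\beta_n+o(e_n).
\end{align}
Fix $\theta>1$.
\begin{itemize}
\item If $t_n\le v_n/\theta$, then $\beta_n\le H(v_n/(\theta n))\le(1+o(1))e_n$
by Proposition \ref{prop-balance}. Otherwise,
$\beta_n\le G(v_n/\theta)\sim\theta^{1/\gamma}e_n$.
\item If $t_n\ge\theta v_n$, then $e_n-\kappa_n\le\beta_n+o(e_n)$ by Proposition
\ref{prop-balance}. Otherwise, $\beta_n\ge G(\theta v_n)\sim\theta^{-1/\gamma}e_n$,
so that $e_n-\kappa_n\le\beta_n+(1-\theta^{-1/\gamma}+o(1))e_n$.
\end{itemize}
Letting $\theta\downarrow1$ proves \eqref{eq-claims}.

Put $z_n:=\int_1^{v_n}dt/(tG(t))$. By Karamata's theorem
\cite[Section 1.5]{BGT87}, $z_n\sim\gamma/G(v_n)\sim ns_n/e_n$. Moreover
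$z_{n+1}-z_n=(1+o(1))\kappa_n/e_n$, so \eqref{eq-z} holds. Lemma
\ref{lem-sequence} applies with $\omega=1$ and $\varrho=1/\gamma$.
\hfill$\Box$

\subsection*{The index of $G$}

The next lemma identifies $\gamma$ from the tail of $W$ when $\gamma\le1$, and
from the tail of $AW$ when $\gamma>1$. Write $T(t):=\mu(W>t)$ and
$\widetilde T(t):=\nu(AW>t)$.

\begin{lemma}\label{lem-index}
In each of the following cases, $G$ is regularly varying with index $-1/\gamma$.
\begin{enumerate}[(a)]
\item $T$ is regularly varying with index $-1/\gamma$ and $0<\gamma<1$. In this
case $G\sim\frac\gamma{1-\gamma}T$.
\item $T$ is regularly varying with index $-1$, $\widetilde T=O(T)$, and
$\gamma=1$.
\item $\widetilde T$ is regularly varying with index $-1/\gamma$, $\gamma>1$, and
$\IX W^s\,d\mu<\infty$ for some $s\in(1/\gamma,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\chi_t:=(W/t-1)_+$, so that $G(t)=\IY A\chi_t/(1+A\chi_t)\,d\nu$. We use
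Karamata's theorem and Potter's bounds \cite[Section 1.5]{BGT87}.

In cases (a) and (b), $\1_{\{W>t\}}/\sqrt{T(t)}$ tends weakly to $0$ in
$L^2(\mu)$. By compactness, $\|A(\chi_t\wedge M)\|_2^2=o(T(t))$ for every $M>0$.
Since $z/(1+z)$ is increasing and at least $z-z^2$,
\begin{align}\label{eq-Glower}
G(t)\ge\IX\chi_t\wedge M\,d\mu-o(T(t))
=T(t)\Big(\int_1^{1+M}z^{-1/\gamma}\,dz+o(1)\Big).
\end{align}

\Boulette{(a)}
Let $M\to\infty$ in \eqref{eq-Glower}, and use
$G(t)\le\IX\chi_t\,d\mu\sim\frac\gamma{1-\gamma}T(t)$.

\Boulette{(b)}
Now \eqref{eq-Glower} shows that $T=o(G)$. The function $G$ is locally Lipschitz.
For almost every $t$,
\begin{align*}
-tG'(t)=\IY\frac{A\chi_t+A\1_{\{W>t\}}}{(1+A\chi_t)^2}\,d\nu .
\end{align*}
Consequently,
\begin{align*}
|G(t)+tG'(t)|\le\IY\Big(1\wedge\frac{AW}t\Big)^2d\nu+T(t)
=\frac2{t^2}\int_0^tz\widetilde T(z)\,dz+T(t)=O(T(t)).
\end{align*}
Hence $tG'(t)/G(t)\to-1$, which implies the claim.

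\Boulette{(c)}
We have $AW/t-A\chi_t=A(1\wedge(W/t))\ge0$. The integral of this function is at
most $t^{-s}\IX W^s\,d\mu=o(\widetilde T(t))$. As $z/(1+z)$ is $1$-Lipschitz,
\begin{align*}
G(t)+o(\widetilde T(t))=\IY\frac{AW}{t+AW}\,d\nu
=\int_0^\infty\frac{\widetilde T(tz)}{(1+z)^2}\,dz
\sim\widetilde T(t)\int_0^\infty\frac{z^{-1/\gamma}}{(1+z)^2}\,dz .
\end{align*}
\end{proof}

\subsection*{Proof of Corollary \ref{cor-frechet}}

Theorem \ref{thm-3} applies by Lemma \ref{lem-index}-(a). Let $w>0$ be a lower
bound of $W$. As $H(t_n/n)=G(t_n)>0$, we have $t_n>nw$, so
$\beta_n\le G(nw)=o(1/n)$. Therefore
$\gamma/n\sim e_n\sim G(v_n)\sim\frac\gamma{1-\gamma}\mu(W>v_n)$.
\hfill$\Box$

\subsection*{Proof of Corollary \ref{cor-gauss}}

The Gaussian law $\pi$ is nondegenerate, so its canonical correlations are less
than $1$. By Mehler's formula $k\in L^2(\mu\otimes\nu)$, and \eqref{eq-compact}
holds. The statements on $u_*$ follow from Theorem \ref{thm-1}-(a).

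Let $Z_1,\dots,Z_d$ be independent standard normal variables. If the largest of
the real numbers $\sigma_1,\dots,\sigma_d$ is $\sigma>0$ and occurs $j$ times,
then for some $K>0$
\begin{align}\label{eq-chi}
\mathbb P\Big(\exp\Big(\sum_i\sigma_iZ_i^2/2\Big)>t\Big)\sim
K\,t^{-1/\sigma}(\log t)^{j/2-1},\qquad t\to\infty .
\end{align}
For the $j$ leading terms alone, this is the tail of a chi-square law. The other
terms form an independent factor with a finite moment of some order greater than
$1/\sigma$. By Breiman's lemma \cite{Bre65}, such a factor only changes the
constant. In view of \eqref{eq-gaussW}, formula \eqref{eq-chi} applies to each of
$W$, $1/W$ and $AW$ when it is unbounded. In particular, if $\lambda_->0$ and
$-\lambda_-$ has multiplicity $j$, then
\begin{align}\label{eq-Hgauss}
H(t)=\frac1t\int_0^t\mu(W<z)\,dz\sim K'\,t^{1/\lambda_-}(\log(1/t))^{j/2-1},
\qquad t\downarrow0 .
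\end{align}

\Boulette{(a)}
The set $\{W>1-s\}$ is a cylinder over an $r$-dimensional ellipsoid with axes of
order $\sqrt s$. Hence $\mu(W>1-s)\sim Ls^{r/2}$, with
$1/L=\Gamma(1+r/2)\prod_{\lambda_i\ne0}|\lambda_i|^{1/2}$. The conditional law of
$x$ given $y$ is Gaussian with the fixed covariance $P^{-1}$, so
$A\1_{\{W>1-s\}}\le Cs^{r/2}$ uniformly in $y$. Theorem \ref{thm-2} and
\eqref{eq-Hgauss} give the result.

\Boulette{(b)}
We first check that $G$ is regularly varying with index $-1/\gamma$. If
$\lambda_+<1$, this is Lemma \ref{lem-index}-(a). For the other cases, consider
\begin{align*}
\mathcal M:=\begin{pmatrix}a+c&-c\\-c&Q\end{pmatrix}.
\end{align*}
Its diagonal blocks are positive definite, and its two Schur complements are
$a-D$ and $b-D'$. These two matrices therefore have the same inertia. If
$\lambda_+=1$, it follows that $\lambda'=1$ with the same multiplicity. By
\eqref{eq-chi}, Lemma \ref{lem-index}-(b) applies.

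If $\lambda_+>1$, choose $x$ with $Dx=\lambda_+ax$ and $x\cdot ax=1$, and let
$y:=Q^{-1}cx\ne0$. Completing the square in two ways gives
\begin{align*}
1=x\cdot Px-2x\cdot cy+y\cdot Qy=y\cdot by+(x-P^{-1}cy)\cdot P(x-P^{-1}cy).
\end{align*}
Since $x-P^{-1}cy=P^{-1}ax\ne0$, we have $y\cdot by<1$. The quadratic form of
$\mathcal M$ equals $1-\lambda_+$ at $(x,y)$, so
$y\cdot(b-D')y\le1-\lambda_+$. Hence
$\lambda'-1\ge(\lambda_+-1)/(y\cdot by)>\lambda_+-1$. Lemma \ref{lem-index}-(c)
applies with any $s\in(1/\lambda',1/\lambda_+)$.

It remains to evaluate $\beta_n=G(t_n)=H(t_n/n)$, which is positive and tends to
$0$. We have $t_n=\beta_n^{-\gamma+o(1)}$. If $\lambda_->0$, then
$t_n/n=\beta_n^{\lambda_-+o(1)}$ by \eqref{eq-Hgauss}. If $\lambda_-=0$, the
essential infimum of $W$ is $1$, so $t_n/n\to1$. In both cases
$\beta_n=n^{-1/(\gamma+\lambda_-)+o(1)}$, and Theorem \ref{thm-3} gives the
result.
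\hfill$\Box$

\end{document}
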